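# The Price of Self-Masking in Active Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Feature Acquisition (AFA) policies choose which costly features to measure before predicting, and they often have to be trained on incomplete records. Rezvan et al. (2026) showed that a near-optimal policy can be learned when features are missing completely at random (MCAR). We study *self-masking*, where each feature is missing with an unknown probability, at most $p$, that depends on its own value. The data distribution is then not identifiable, and we add no assumption to make it so. We determine the budget that a learned policy needs in order to match the optimal policy of budget $b$. For binary features it is $b$ itself, and a calibrated form of restoration attains their MCAR data bound up to a factor $O(b^4)$ for a fixed number of labels. With three values per feature, it is exponential in $b$, even with unlimited data. With four or more values, it is $(1-p)^{-pb/(2-p)}e^{O(\sqrt b)}$, and we determine it up to polynomial factors in $b$.

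## 1 Introduction

A diagnostic policy orders one test at a time and lets each result guide the next order. AFA asks for the most accurate such policy under a budget. The available training data are usually past records, in which many results are absent. Whether a result appears can depend on what it is: a normal finding goes unrecorded, or a patient declines to report a stigmatized habit. This mechanism is called self-masking, and it is the basic example of data missing not at random (MNAR).

Rezvan et al. (2026) formalized AFA with Incomplete Training Data (AFA-ITD). Under MCAR, they proved that restoring the acquisition dynamics gives a near-optimal policy, with a data requirement that is exponential in the budget and logarithmic in the dimension. They also ran experiments under self-masking, which their theory does not cover. Under self-masking, different populations can produce exactly the same distribution of records. It is therefore unclear whether any amount of data suffices to learn a good policy.

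We answer this question for arbitrary discrete data distributions. Our contributions are as follows.

- For binary features, we show that all optimal action values are identified, although the acquisition dynamics need not be (Proposition 1). We give a finite-sample guarantee that is uniform over distributions and masking probabilities (Theorem 1).
- For general features, we show that a larger budget compensates for the lack of identification. The budget depends neither on the dimension nor on the number of values per feature (Theorem 2).
- We prove that with three or more values, every learner needs a budget exponential in $b$ (Theorem 3).
- Combining these bounds gives our main result (Theorem 4). With four or more values, the smallest budget $B^*$ that guarantees regret $\varepsilon$ in binary classification satisfies
$$
\log B^*=\left(\frac{p}{2-p}\,b+\frac{2\sqrt{1-p}}{2-p}\,\Phi^{-1}(1-2\varepsilon)\sqrt b\right)\log\frac1{1-p}+O(\log b),
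$$
where $\Phi$ is the standard normal distribution function.

## 2 Related Work

**AFA from Incomplete Training Data.** Janisch et al. (2020) train policies by blocking unavailable acquisitions. The closest work to ours is Rezvan et al. (2026). For $K$-valued features under MCAR, their Theorem 1 gives regret $\varepsilon$ with probability $1-\delta$ from
$$
O\!\left(\frac{K^b}{\varepsilon^2(1-p)^b}\Big(b\log(Kd)+K+\log\frac2\delta\Big)\right)\tag{1}
$$
instances. Von Kleist et al. (2023) and Kobayashi et al. (2026) evaluate given policies under assumptions that identify their value. Wang (2026) removes the signal carried by an MNAR mask from acquisition utilities, which remain conditional on availability. Kou et al. (2026) study learning halfspaces under MCAR. We know of no earlier guarantee against the optimal acquisition policy in a model that leaves the dynamics unidentified.

**Identification under Self-Masking.** Self-masking prevents identification of the data distribution in general (Nabi et al., 2020; Mohan and Pearl, 2021). Y. Li et al. (2022), building on D'Haultfœuille (2010), recover it under a *completeness* condition, which is a rank condition for discrete data. Our calibration constraints are low-order versions of their estimating equations, but we do not assume that the solution is unique or stable. W. Li et al. (2021) show that certain means can be identified when the distribution is not. Proposition 1 is a statement of this kind for optimal values.

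**Decisions under Partial Identification.** Robust policy learning and planning optimize against the worst compatible model (Iyengar, 2005; Kallus and Zhou, 2021). We instead ask how much extra budget makes one policy competitive in every compatible model. This is resource augmentation in the sense of Sleator and Tarjan (1985).

**Tools.** Lemma 2 is the optimal composition theorem of differential privacy (Kairouz et al., 2015), restated for acquisition trees. The proof of Theorem 2 also uses a potential argument familiar from correlation rounding (Raghavendra and Tan, 2012). The three-valued lower bound uses secret sharing from linear codes (Massey, 1993).

## 3 Problem Formulation

In this section, we define the acquisition problem, the missingness mechanism, and the budget we want to determine.

### 3.1 Active Feature Acquisition

An instance $x=(x_1,\dots,x_d)$ and its label $y$ are drawn from an unknown distribution $P$. Each feature takes at most $K\ge2$ values, and the label takes $M\ge2$ values. Feature $a$ costs $c_a\ge1$, and predicting the label $\hat y$ incurs a loss $\ell(\hat y,y)\in[0,1]$.

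A state $s=(x_S,S)$ records the acquired features. We write $s_0$ for the empty state and $s_{a,v}$ for $s$ extended by $x_a=v$. Let $P(s,y)$ be the probability that an instance agrees with $s$ and has label $y$. Omitting the argument $y$ means summing over it. The posterior at $s$ is $\eta_s=P(s,\cdot)/P(s)$. For probability vectors $\eta$, we define
$$
R(\eta)=\min_{\hat y}\sum_y\eta(y)\ell(\hat y,y),\qquad \bar R=\max_\eta R(\eta).
$$

A *policy* $\pi$ is a decision tree that acquires features at internal nodes and predicts at leaves. It has budget $B$ if every path costs at most $B$. Let $\mathcal L(\pi)$ be its expected loss, and let $\mathcal L_b^*$ be the smallest loss at an integer budget $b\ge1$. For a policy of any budget, we define
$$
\operatorname{Reg}_b(\pi)=\mathcal L(\pi)-\mathcal L_b^*.
$$

We express values as losses and treat predictions as actions. An acquisition $a\notin S$ is legal if it keeps the total cost at most $b$. The optimal values satisfy
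$$
Q(s,\hat y)=\sum_y\eta_s(y)\ell(\hat y,y),\qquad Q(s,a)=\sum_v\frac{P(s_{a,v})}{P(s)}V(s_{a,v}),\qquad V(s)=\min_eQ(s,e),
$$
where $e$ ranges over predictions and legal acquisitions. Thus $V(s_0)=\mathcal L_b^*$.

We optimize the predictor together with the acquisitions, as in the general objective of Rezvan et al. (2026). Their bound (1) is stated for a fixed predictor.

### 3.2 Self-Masking

Fix $p\in(0,1)$ and put $q=1-p$. Given $(x,y)$, the features of a training instance are available independently, feature $a$ with probability
$$
\theta_a(x_a)\in[q,1].
$$
The label is always available, and every feature can be acquired at evaluation. The learner sees $n$ independent training instances. It knows $p$ but not the functions $\theta_a$. We call $(P,\theta)$ a *model*, and the distribution of one incomplete instance its *training law*.

Let $O(s,y)$ be the probability that a training instance has all of $S$ available, agrees with $s$, and has label $y$. Then
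$$
O(s,y)=\theta_sP(s,y),\qquad\text{where }\theta_s=\prod_{a\in S}\theta_a(x_a).\tag{2}
$$
We write $\widehat O(s,y)$ for the empirical frequency and $\hat\eta_s=\widehat O(s,\cdot)/\widehat O(s)$. If $\widehat O(s)=0$, we take $\hat\eta_s$ uniform.

### 3.3 The Matching Budget

**Definition 1 (Matching Budget).** Consider unit costs, binary labels and the zero-one loss. The *matching budget* $B_K^*(b,p,\varepsilon)$ is the smallest integer $B$ with the following property. For every $d$, there are a sample size and a learner whose output $\hat\pi$ has budget $B$ and satisfies $\mathbb E[\operatorname{Reg}_b(\hat\pi)]\le\varepsilon$ in every model.

The sample size is unrestricted, so any excess of $B_K^*$ over $b$ is a cost that more data cannot remove.

## 4 Theoretical Analysis

In this section, we first examine what self-masking does to the Bellman recursions. We then give one approach for binary features and one for general features, and finally prove matching lower bounds. The proofs are in Appendix A.

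### 4.1 How Self-Masking Affects the Action Values

By (2), the factor $\theta_s$ cancels in $O(s,\cdot)/O(s)$. Posteriors and stopping values are therefore identified. It does not cancel in the acquisition dynamics, and this changes even one-step values.

**Example 1 (An Underreported Negative).** Let $b=1$, and let $y$ be a uniform bit under the zero-one loss. The binary feature $x_1$ equals $1$ with probability $1/2$ if $y=1$, and never if $y=0$. The binary feature $x_2$ equals $y$ with probability $4/5$ and is always available. Acquiring $x_1$ gives loss $1/4$, and acquiring $x_2$ gives loss $1/5$.

Now let $\theta_1(1)=1$ and $\theta_1(0)=1/3$. Half of the available values of $x_1$ are zero, compared with three quarters in the population. Restoration from available instances therefore assigns $x_1$ the loss $1/6$, and it makes the wrong choice with unlimited data.

The dynamics cannot always be corrected. Throughout, let
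$$
\alpha=\frac q{1+q}<\frac12 .
$$
Consider an independent bit that equals $1$ with probability $1-\alpha$, with $\theta(1)=q$ and $\theta(0)=1$. It is recorded as $0$ and as $1$ with probability $\alpha$ each. Exchanging the roles of $0$ and $1$ gives a different population with the same training law. For binary features, such ambiguities never affect optimal decisions.

**Proposition 1 (Action values are identified for binary features).** *Let $K=2$. Two models with the same training law have the same optimal action values $Q(s,e)$ at every state of cost at most $b$ and positive probability.*

This relies on optimizing the predictor. A fixed predictor that echoes the bit above has an unidentified loss when $y\equiv0$.

### 4.2 Calibrated Restoration for Binary Features

Weighting the available values of feature $a$ by $1/\theta_a$ reproduces the counts of all instances, whether or not $a$ is available in them. We look for any weights that approximately have this property. Let
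$$
\Lambda=b\log(2d+1)+\log\frac{2M}\delta,\qquad \tau=\sqrt{\frac{8\Lambda}{qn}}.
$$

**Definition 2 (Calibrated Restoration).** For each feature $a$, choose any $u_a:\{0,1\}\to[1,1/q]$ such that
$$
\left|\sqrt{\textstyle\sum_vu_a(v)\widehat O(s_{a,v},y)}-\sqrt{\widehat O(s,y)}\right|\le\tau\tag{3}
$$
for all $y$ and all $s$ with $a\notin S$ and $|S|<b$. If there is none, take $u_a\equiv1$. Compute
$$
\widehat J(s,\hat y)=\sum_y\widehat O(s,y)\ell(\hat y,y),\qquad \widehat J(s,a)=\sum_vu_a(v)\widehat J(s_{a,v}),\qquad \widehat J(s)=\min_e\widehat J(s,e).
$$
The policy $\pi^{\mathrm{cal}}$ takes a minimizing legal action at each state.

The constraints (3) are linear inequalities in two unknowns per feature. The running time is thus polynomial in $n$, $M$ and the number of states.

**Theorem 1 (Data requirements for binary features).** *Let $K=2$, $\varepsilon>0$ and $\delta\in(0,1)$. In every model, the policy $\pi^{\mathrm{cal}}$ has budget $b$ and satisfies $\operatorname{Reg}_b(\pi^{\mathrm{cal}})\le\varepsilon$ with probability at least $1-\delta$, provided that*
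$$
n\ge100\,(b+1)^2(b+2)^2\,\frac{M\,2^b}{\varepsilon^2(1-p)^b}\left(b\log(2d+1)+\log\frac{2M}\delta\right).
$$

For fixed $M$, this is the MCAR bound (1) up to a factor $O(b^4)$. No rank condition or condition number appears. The weights $u_a$ can be far from $1/\theta_a$ when feature $a$ is nearly independent of the rest. The proof bounds the value error directly by the residual in (3), so the error in the weights never enters.

### 4.3 Pessimistic Acquisition for General Features

With more than two values, the data may leave open how often a test gives an informative result. They still tell us how to interpret each result. We exploit this by acquiring in rounds, each time choosing the acquisitions that are guaranteed to move the posterior the most.

A *plan* at $s$ is an acquisition tree rooted at $s$ that spends at most $b$ more on each path. Its nodes are states extending $s$. For probability vectors, let $D(\eta,\eta')=\frac12\|\eta-\eta'\|_2^2\in[0,1]$.

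**Definition 3 (Pessimistic Acquisition).** Given a plan at $s$, set $\widehat\Gamma(\lambda)=\widehat O(\lambda)D(\hat\eta_\lambda,\hat\eta_s)$ at each leaf $\lambda$. At a node $r$ that acquires $a$, set
$$
\widehat\Gamma(r)=\min_{1\le u(\cdot)\le1/q}\left\{\sum_vu(v)\widehat\Gamma(r_{a,v})+\Big|\sum_vu(v)\widehat O(r_{a,v})-\widehat O(r)\Big|\right\}.\tag{4}
$$
The policy $\pi_T^{\mathrm{pess}}$ runs $T$ rounds. In each round, it executes a plan that maximizes $\widehat\Gamma(s)$ at the current state $s$, with fixed tie-breaking. It then makes the best prediction for the estimated posterior.

Its performance is governed by the ambiguous bit of Section 4.1. Let $\nu_+$ and $\nu_-$ be the laws of $b$ independent bits with means $1-\alpha$ and $\alpha$, respectively. Define the nonincreasing function
$$
H_b(t)=\sum_{\xi\in\{0,1\}^b}\big(\nu_+(\xi)-t\,\nu_-(\xi)\big)_+ .
$$

**Theorem 2 (A sufficient budget).** *Let $T\ge1$ be an integer, $B=Tb$, and $\delta\in(0,1)$. Suppose that*
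$$
n\ge288\,M^2T^2\left(\frac K{1-p}\right)^{2B}\left(B\log(Kd+1)+\log\frac{2M}\delta\right).
$$
*In every model, $\pi_T^{\mathrm{pess}}$ has budget $B$ and, with probability at least $1-\delta$,*
$$
\operatorname{Reg}_b(\pi_T^{\mathrm{pess}})\le\inf_{t\ge1}\left\{\bar R\,H_b(t)+\sqrt{\frac{Mt}T}\right\}.
$$

The regret bound depends on neither $d$ nor $K$, and the data requirement is logarithmic in $d$. The proof uses only that $O(s,y)=\theta_sP(s,y)$ with $q\theta_s\le\theta_{s_{a,v}}\le\theta_s$. It therefore also covers dependent masks that arise by mixing self-masking mechanisms independently of $(x,y)$.

### 4.4 Lower Bounds and the Matching Budget

The same function $H_b$ bounds the regret of every learner from below.

**Theorem 3 (A necessary budget).** *Consider unit costs, binary labels and the zero-one loss. Let $B,N\ge1$ be integers, $d=Nb$, and $\gamma\in(0,1)$. In each case below, there are $N$ models with the same training law such that every randomized policy $\pi$ of budget $B$ satisfies the stated bound in one of them.*

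*(a) If $K\ge4$, then* $\ \mathbb E[\operatorname{Reg}_b(\pi)]\ge\frac12H_b(B)-\frac B{2N}$.

*(b) If $K=3$ and $p\le1-1/\sqrt2$, then* $\ \mathbb E[\operatorname{Reg}_b(\pi)]\ge\frac12H_b(B/\gamma^2)-\gamma-\frac B{2N}$.

The output of a learner has the same distribution in all $N$ models, so the bounds hold for every sample size. In this setting $\bar R=1/2$, and Theorems 2 and 3 have the same leading constant. To state the consequence, let
$$
\kappa=\frac p{2-p}\log\frac1{1-p},\qquad \omega=\frac{2\sqrt{1-p}}{2-p}\log\frac1{1-p}.
$$

**Theorem 4 (The price of self-masking).** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$.*

1. *If $K=2$, then $B_K^*=b$.*
2. *If $K\ge3$, then $B_K^*=e^{\Theta(b)}$ as $b\to\infty$.*
3. *If $K\ge4$, or if $K=3$ and $p\le1-1/\sqrt2$, then*
$$
\log B_K^*=\kappa\,b+\omega\,\Phi^{-1}(1-2\varepsilon)\sqrt b+O(\log b).
$$

*The implied constants depend only on $p$ and $\varepsilon$.*

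The growth factor $e^\kappa$ is about $1.06$, $1.26$ and $1.91$ at $p=0.3$, $0.5$ and $0.7$.

Finally, a bound on the missingness probabilities alone does not give a budget independent of $d$.

**Proposition 2 (Label-dependent masking).** *Suppose that $\theta_a\in[q,1]$ may depend on both $x_a$ and $y$. For binary features and labels, unit costs and the zero-one loss, there are $d$ models with the same training law such that every randomized policy $\pi$ of budget $B$ satisfies, in one of them,*
$$
\mathbb E[\operatorname{Reg}_1(\pi)]\ge\frac p{2(2-p)}-\frac B{2d}.
$$

## 5 Conclusion

We have studied AFA under unknown self-masking and found that: (i) for binary features, a near-optimal policy can be learned at its own budget, with nearly the data bound known under MCAR; (ii) from three values on, the worst-case budget is exponential; and (iii) from four values on, its exponent is exactly $\frac p{2-p}\log\frac1{1-p}$.

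Two questions remain open. For $K=3$ and $p>1-1/\sqrt2$, we prove exponential growth but do not determine the exponent. Also, the data requirement of Theorem 2 is exponential in the budget used, and hence doubly exponential in $b$ at the matching budget. We do not know whether this is necessary.

## Appendix A: Proofs

### A.1 Proof of Proposition 1 and Theorem 1

The proof has four steps.

1. We show that the chosen weights are calibrated in the population.
2. We show that the true optimal values nearly satisfy the weighted recursion.
3. We propagate the errors through that recursion.
4. We convert the value errors into regret.

Put $\rho=2/q$ and $\sigma=\sqrt{\Lambda/n}$, so that $\tau=2\sigma\sqrt\rho$. Put $h_k=4\sigma\sqrt{M\rho^k}$. Products such as $O(s)V(s)$ are zero when $P(s)=0$.

For nonnegative vectors $A,C$, we have $|A-C|\le2\sqrt C\,|\sqrt A-\sqrt C|+(\sqrt A-\sqrt C)^2$ entrywise. By Cauchy–Schwarz, $\|\sqrt A-\sqrt C\|_2\le h$ therefore implies
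$$
\|A-C\|_1\le2h\sqrt{\|C\|_1}+h^2\qquad\text{and}\qquad\sqrt{\|A\|_1}\le\sqrt{\|C\|_1}+h.\tag{5}
$$

#### A.1.1 Calibrate the Weights

For a binomial variable with mean $m>0$, the Chernoff bound on either tail beyond $z$ is $\exp(-(z\log(z/m)-z+m))$. Since $\log t\ge2(1-t^{-1/2})$, this is at most $\exp(-(\sqrt z-\sqrt m)^2)$. There are at most $(2d+1)^b$ states with $|S|\le b$. By a union bound, with probability at least $1-\delta$,
$$
\Big|\sqrt{\widehat O(s,y)}-\sqrt{O(s,y)}\Big|\le\sigma\qquad\text{for all $y$ and all $s$ with }|S|\le b.\tag{6}
$$
The rest of the proof is deterministic given (6).

By the triangle inequality in $\mathbb R^2$, replacing $\widehat O$ by $O$ changes the first square root in (3) by at most $\sigma\sqrt{u_a(0)+u_a(1)}\le\sigma\sqrt\rho$. It changes the second by at most $\sigma$, so the left side changes by at most $\tau$.

For $u_a=1/\theta_a$, the population version of the left side is zero by (2). Hence (3) is feasible, and the chosen weights satisfy
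$$
\left|\sqrt{\textstyle\sum_vu_a(v)O(s_{a,v},y)}-\sqrt{O(s,y)}\right|\le2\tau\qquad(a\notin S,\ |S|<b).\tag{7}
$$

#### A.1.2 Bound the Error of One Weighted Step

Fix a state $s$ and a legal acquisition $a$, and let $k=b-|S|\ge1$. Let $\Pi$ be the set of continuation policies that are legal once $S\cup\{a\}$ has been acquired. This set does not depend on the value of $x_a$, and its trees have depth at most $k-1$.

For a measure $\mu$ and a signed measure $\Delta$ on the remaining features and the label, define
$$
W(\mu)=\min_{\pi\in\Pi}\int\ell(\pi(x),y)\,d\mu,\qquad \|\Delta\|_\Pi=\max_{\pi\in\Pi}\sum_{\lambda\text{ leaf of }\pi}\ \sum_y|\Delta(\lambda,y)|.
$$
The following lemma is where binary features are essential.

**Lemma 1.** *For nonnegative measures $\mu_0,\mu_1$ and real numbers $\beta_0,\beta_1$,*
$$
|\beta_0W(\mu_0)+\beta_1W(\mu_1)|\le\|\beta_0\mu_0+\beta_1\mu_1\|_\Pi .
$$

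*Proof.* Suppose that the signs agree. The right side is then the total mass of $|\beta_0|\mu_0+|\beta_1|\mu_1$, and each $W(\mu_v)$ lies between zero and the mass of $\mu_v$.

Suppose that the signs differ. By positive homogeneity, the left side equals $\big|W(|\beta_0|\mu_0)-W(|\beta_1|\mu_1)\big|$. Since $\ell\in[0,1]$, we have $|W(\mu)-W(\mu')|\le\|\mu-\mu'\|_\Pi$, which gives the claim. ∎

Let $\mu_v=\theta_sP(s_{a,v},\cdot)$, as a measure on the remaining features and the label, and let $w(v)=u_a(v)\theta_a(v)$. Then $W(\mu_v)=\theta_sP(s_{a,v})V(s_{a,v})$, so
$$
O(s)Q(s,a)=\sum_vW(\mu_v),\qquad\sum_vu_a(v)O(s_{a,v})V(s_{a,v})=\sum_vw(v)W(\mu_v).
$$
By Lemma 1, these two quantities differ by at most $\|\sum_v(w(v)-1)\mu_v\|_\Pi$.

To bound this norm, fix $\pi\in\Pi$. View each of its leaves $\lambda$ as a state that extends $s$ and does not contain $a$. Such a state has at most $b-1$ features. Put
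$$
A_{\lambda,y}=\sum_vw(v)\mu_v(\lambda,y)=\frac{\theta_s}{\theta_\lambda}\sum_vu_a(v)O(\lambda_{a,v},y),\qquad C_{\lambda,y}=\sum_v\mu_v(\lambda,y)=\frac{\theta_s}{\theta_\lambda}O(\lambda,y).
$$
There are at most $2^{k-1}$ leaves, and $\theta_s/\theta_\lambda\le q^{-(k-1)}$. Thus (7) gives
$$
\|\sqrt A-\sqrt C\|_2^2\le4M\rho^{k-1}\tau^2=h_k^2.
$$
Moreover, $\|C\|_1=O(s)$ and $\|A\|_1=\sum_vu_a(v)O(s_{a,v})$. Applying (5), we obtain
$$
\Big|\sum_vu_a(v)O(s_{a,v})V(s_{a,v})-O(s)Q(s,a)\Big|\le2h_k\sqrt{O(s)}+h_k^2,\tag{8}
$$
$$
\sqrt{\textstyle\sum_vu_a(v)O(s_{a,v})}\le\sqrt{O(s)}+h_k.\tag{9}
$$

#### A.1.3 Propagate the Errors

Let $g_k=(k+1)h_k$. We show by induction on $k=b-|S|$ that every legal action $e$ satisfies
$$
|\widehat J(s,e)-O(s)Q(s,e)|\le2g_k\sqrt{O(s)}+g_k^2.\tag{10}
$$
Taking minima over $e$ then gives the same bound for $|\widehat J(s)-O(s)V(s)|$.

For predictions, (10) follows from (5) and (6), because $\sigma\sqrt M\le g_k$. In particular, it holds for $k=0$.

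For an acquisition $a$, the induction hypothesis, Cauchy–Schwarz and (9) give
$$
\begin{aligned}
\Big|\widehat J(s,a)-\sum_vu_a(v)O(s_{a,v})V(s_{a,v})\Big|&\le\sum_vu_a(v)\Big(2g_{k-1}\sqrt{O(s_{a,v})}+g_{k-1}^2\Big)\\
&\le2\sqrt\rho\,g_{k-1}\big(\sqrt{O(s)}+h_k\big)+\rho\,g_{k-1}^2.
\end{aligned}
$$
Adding (8) proves (10), since $\sqrt\rho\,g_{k-1}+h_k=g_k$.

**Identification.** Run the same argument with $\widehat O=O$ and $\sigma=\tau=0$. The weights and $\widehat J$ can then be computed from the training law alone, and (10) gives $Q(s,e)=\widehat J(s,e)/O(s)$. This proves Proposition 1.

#### A.1.4 Bound the Regret

Let $e_s$ be the action of $\pi^{\mathrm{cal}}$ at a node $s$ with $P(s)>0$, and let $t=g_k/\sqrt{O(s)}$. By (10),
$$
Q(s,e_s)-V(s)\le\min\{1,\,4t+2t^2\}\le5t.
$$
Telescoping over all nodes of the tree, leaves included, gives the performance difference identity (Kakade and Langford, 2002):
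$$
\operatorname{Reg}_b(\pi^{\mathrm{cal}})=\sum_sP(s)\big(Q(s,e_s)-V(s)\big).
$$
At depth $j$ there are at most $2^j$ nodes, their probabilities sum to at most one, and $O(s)\ge q^jP(s)$. Cauchy–Schwarz gives $\sum_sP(s)/\sqrt{O(s)}\le\rho^{j/2}$ over these nodes. Consequently,
$$
\operatorname{Reg}_b(\pi^{\mathrm{cal}})\le5\sum_{j=0}^bg_{b-j}\,\rho^{j/2}=10(b+1)(b+2)\sqrt{\frac{M\rho^b\Lambda}n}\le\varepsilon.\qquad∎
$$

### A.2 Proof of Theorem 2

The proof has four steps.

1. We interpret the population version of (4) as a worst-case movement of the posterior.
2. We show that little is lost by stopping when no plan guarantees much movement.
3. We bound the estimation error in (4).
4. We show that the guaranteed movement is small in some round.

#### A.2.1 Interpret the Recursion

Consider a node $r$ with $O(r)>0$ that acquires $a$, and let $o(v)=O(r_{a,v})/O(r)$. Call a probability vector *admissible* if its entry at each $v$ lies in $[o(v),o(v)/q]$. By (2), the true transition vector is admissible. Any two admissible vectors are within a factor $1/q$ entrywise. Nodes with $O(r)=0$ are never reached under admissible transitions.

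For a plan $\pi$ at a state $s$ with $P(s)>0$, define
$$
G(s,\pi)=\min_{\tilde P}\sum_\lambda\tilde P(\lambda)D(\eta_\lambda,\eta_s),\qquad G^*(s)=\max_\pi G(s,\pi).
$$
Here $\tilde P$ ranges over the leaf distributions obtained by choosing an admissible vector at each node. Let $\Gamma$ denote the recursion of Definition 3 with $O$ and $\eta$ in place of their estimates. We claim that
$$
\Gamma(s)=O(s)\,G(s,\pi).\tag{11}
$$

We show from the leaves upward that $0\le\Gamma(r)\le O(r)$, and that the absolute value in (4) vanishes at some minimizer. The bounds hold at the leaves. At an internal node, the sum $\sum_vu(v)O(r_{a,v})$ is at most $O(r)$ for $u\equiv1$ and at least $O(r)$ for $u\equiv1/q$.

- If the sum exceeds $O(r)$, lower $u$ until equality holds. Neither term of (4) increases.
- If the sum is below $O(r)$, raise $u$ until equality holds. Since $\Gamma(r_{a,v})\le O(r_{a,v})$, the first term grows by no more than the second shrinks.

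At equality, we have $\Gamma(r)\le O(r)$. If $O(r)>0$, the vectors $(u(v)o(v))_v$ at equality are exactly the admissible ones. Thus $\Gamma(r)/O(r)$ obeys the backward recursion that computes $G(s,\pi)$, which proves (11).

#### A.2.2 Compare with the Optimal Policy

**Lemma 2 (Kairouz et al., 2015).** *Let $P_1,P_2$ be two leaf distributions on a tree of depth at most $b$. Suppose that their transition probabilities are within a factor $1/q$ of each other at every node. Then, for every $t\ge0$,*
$$
\sum_\lambda\big(P_1(\lambda)-tP_2(\lambda)\big)_+\le H_b(t).
$$

*Proof.* For numbers $A,C\ge0$, let $\Psi_k(A,C)=\sum_{\xi\in\{0,1\}^k}(A\nu_+(\xi)-C\nu_-(\xi))_+$, with $\nu_\pm$ taken on $k$ bits. This function is subadditive and positively homogeneous. It is at least $(A-C)_+$, and
$$
\Psi_k(A,C)=\Psi_{k-1}\big((1-\alpha)A,\alpha C\big)+\Psi_{k-1}\big(\alpha A,(1-\alpha)C\big).\tag{12}
$$
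We show that $\sum_\lambda(AP_1(\lambda)-CP_2(\lambda))_+\le\Psi_k(A,C)$ for trees of depth at most $k$. This holds for a single leaf.

Otherwise, let $p_{1,v},p_{2,v}$ be the transition probabilities at the root. Since $\alpha/(1-\alpha)=q$, there are $\beta_v,\beta_v'\ge0$ with
$$
(p_{1,v},p_{2,v})=\beta_v(1-\alpha,\alpha)+\beta_v'(\alpha,1-\alpha).
$$
The two vectors on the right are linearly independent and sum to $(1,1)$. Summing over $v$ therefore gives $\sum_v\beta_v=\sum_v\beta_v'=1$. By induction, the sum over leaves is at most $\sum_v\Psi_{k-1}(Ap_{1,v},Cp_{2,v})$. By subadditivity and homogeneity, this is at most the right side of (12). ∎

Let $\pi^*$ be optimal at budget $b$, and fix $s$ with $P(s)>0$. Running $\pi^*$ while reading already acquired features from $s$ gives a plan at $s$. Let $P_s$ be its true leaf distribution, and let $\tilde P$ attain the minimum defining $G$ for this plan. The prediction of $\pi^*$ is constant on each leaf, so
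$$
R(\eta_s)-\mathbb E[\ell(\pi^*(x),y)\mid s]\le\sum_\lambda P_s(\lambda)\big(R(\eta_s)-R(\eta_\lambda)\big).
$$

Split $P_s=(P_s-t\tilde P)_++\min\{P_s,t\tilde P\}$. By Lemma 2, the first part contributes at most $\bar RH_b(t)$. The second part is at most $\sqrt{tP_s\tilde P}$ entrywise, and
$$
|R(\eta)-R(\eta')|\le\tfrac12\|\eta-\eta'\|_1\le\sqrt{MD(\eta,\eta')/2}.
$$
Cauchy–Schwarz now gives, for every $t\ge1$,
$$
R(\eta_s)-\mathbb E[\ell(\pi^*(x),y)\mid s]\le\bar RH_b(t)+\sqrt{MtG^*(s)/2}.\tag{13}
$$

#### A.2.3 Bound the Estimation Error

Put $\rho=K/q\ge2$ and $\zeta=\rho^{-B}/(24T)$. There are at most $(Kd+1)^B$ states with $|S|\le B$. By Hoeffding's inequality and the assumption on $n$, with probability at least $1-\delta$, all of them satisfy $|\widehat O(s,y)-O(s,y)|\le\zeta/M$ for all $y$. Fix such a training set. Then
$$
\|\widehat O(s,\cdot)-O(s,\cdot)\|_1\le\zeta,\qquad\|\hat\eta_s-\eta_s\|_1\le\frac{2\zeta}{O(s)}\quad\text{if }O(s)>0.\tag{14}
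$$

For a nonnegative vector $z$, let $F(z,\eta)=\|z\|_1D(z/\|z\|_1,\eta)$, with $F(0,\eta)=0$. Writing $\mathbf e_y$ for a unit vector, differentiation gives
$$
\frac{\partial F}{\partial z_y}=D(\mathbf e_y,\eta)-D(\mathbf e_y,z/\|z\|_1)\in[-1,1],\qquad\Big|\frac{\partial F}{\partial\eta_y}\Big|\le\|z\|_1 .
$$
Hence, at a leaf $\lambda$ of a plan at $s$,
$$
|\widehat\Gamma(\lambda)-\Gamma(\lambda)|\le\zeta+O(\lambda)\frac{2\zeta}{O(s)}\le3\zeta.
$$

If the children of a node have error at most $E$, then (4) has error at most $\rho E+\rho\zeta+\zeta$. Since $\rho\ge2$, induction bounds the error at height $k$ by $(6\rho^k-3)\zeta$. By (11), the plan $\hat\pi_s$ chosen at $s$ therefore satisfies
$$
G^*(s)\le G(s,\hat\pi_s)+\frac{12\rho^b\zeta}{O(s)}.\tag{15}
$$

#### A.2.4 Sum over the Rounds

Let $s_j$ be the state of a fresh evaluation instance after $j$ rounds. The policy is deterministic. For each possible value $s$ of $s_j$, the event $\{s_j=s\}$ is thus exactly the event that the instance agrees with $s$. These partitions are nested, so $(\eta_{s_j})_j$ is a martingale. By orthogonality of its increments,
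$$
\sum_{j<T}\mathbb E\,D(\eta_{s_{j+1}},\eta_{s_j})=\tfrac12\big(\mathbb E\|\eta_{s_T}\|_2^2-\|\eta_{s_0}\|_2^2\big)\le\tfrac12 .
$$

The true transitions are admissible, so $G(s_j,\hat\pi_{s_j})\le\mathbb E[D(\eta_{s_{j+1}},\eta_{s_j})\mid s_j]$. The state $s_j$ takes at most $K^{jb}$ values, each with $\theta_s\ge q^{jb}$, so $\mathbb E[1/O(s_j)]\le\rho^{jb}$. Averaging (15) over the rounds shows that some $j<T$ satisfies
$$
\mathbb E\,G^*(s_j)\le\frac1{2T}+12\rho^B\zeta=\frac1T .
$$
Concavity of $R$, followed by (13) and Jensen's inequality, gives
$$
\mathbb E\,R(\eta_{s_T})\le\mathbb E\,R(\eta_{s_j})\le\mathcal L_b^*+\bar RH_b(t)+\sqrt{\frac{Mt}{2T}}.
$$

By (14), predicting from $\hat\eta_{s_T}$ instead of $\eta_{s_T}$ adds at most $\mathbb E\|\hat\eta_{s_T}-\eta_{s_T}\|_1\le2\zeta\rho^B=1/(12T)$ to the loss. Since $Mt\ge2$, we have $\sqrt{Mt/(2T)}+1/(12T)\le\sqrt{Mt/T}$. ∎

### A.3 Proof of Theorem 3

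We hide one useful block of features among many blocks that look identical in training. We first reduce the theorem to the construction of one block, and then give the two constructions.

#### A.3.1 Reduce to One Block

Let $y$ be a uniform bit. Divide the features into $N$ blocks of size $b$, independent given $y$. Each feature value has a *type* in $\{0,1\}$. The type vector $\xi$ of a block is drawn independently of $y$, from $\nu_+$ if the block is *good* and from $\nu_-$ if it is *bad*.

Given $(\xi,y)$, the values are drawn by the same rule in both cases. We require this rule to have two properties, for some set $\mathcal A\subseteq\{0,1\}^b$.

- **(P1)** If $\xi\in\mathcal A$, the values of the block determine $y$. Otherwise, their conditional law does not depend on $y$.
- **(P2)** For every subset $I$ of the block, the conditional law of $x_I$ depends on $(\xi,y)$ only through $(\xi_I,y)$.

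In a good block, values of type $1$ are available with probability $q$, and values of type $0$ are always available. In a bad block, these roles are reversed. In model $i\in\{1,\dots,N\}$, only block $i$ is good. In an auxiliary model $0$, all blocks are bad. We write $P_i$ for probabilities in model $i$.

**The training laws agree.** In both kinds of block, a feature is available with type $1$ with probability $\alpha$, and available with type $0$ with probability $\alpha$. This holds independently across features and of $y$. If $I$ is the available set, the law of $(I,\xi_I,y)$ is therefore the same for both kinds. Given the types, the mask is independent of the values and the label. By (P2), the law of $(I,x_I,y)$ is then also the same.

**No policy does well in all models.** In model $i$, acquiring block $i$ shows that $\mathcal L_b^*\le\frac12(1-\nu_+(\mathcal A))$.

Consider a deterministic policy of budget $B$. Reveal a whole block whenever the policy first touches it, so that at most $B$ blocks are revealed. Let $E_i$ be the event that block $i$ is never revealed and no revealed block has its type vector in $\mathcal A$.

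By (P1), each sequence of revealed blocks in $E_i$ has the same probability given $y=0$ and given $y=1$. Hence the loss in model $i$ is at least $\frac12P_i(E_i)$.

Models $i$ and $0$ differ only in block $i$, so $P_i(E_i)=P_0(E_i)$. In model $0$, each newly revealed type vector has law $\nu_-$ given the past. Thus
$$
P_0(E_i)\ge1-P_0(\text{block $i$ is revealed})-B\nu_-(\mathcal A).
$$
The probabilities of being revealed sum to at most $B$. Averaged over the $N$ models, the regret is therefore at least
$$
\frac12\big(\nu_+(\mathcal A)-B\nu_-(\mathcal A)\big)-\frac B{2N}.\tag{16}
$$
Taking expectations extends this bound to randomized policies.

#### A.3.2 Construct a Block with Four Values

Let $\mathcal A=\{\xi:\nu_+(\xi)>B\nu_-(\xi)\}$. Feature $j$ has the value $(\xi_j,z_j)\in\{0,1\}^2$. If $\xi\in\mathcal A$, draw $z$ uniformly subject to $z_1\oplus\dots\oplus z_b=y$. Otherwise, draw $z$ uniformly from $\{0,1\}^b$.

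Property (P1) is immediate. Property (P2) is trivial when $I$ is the whole block, and for any proper subset, $z_I$ is uniform in both cases. Since $\nu_+(\mathcal A)-B\nu_-(\mathcal A)=H_b(B)$, the bound (16) proves (a).

#### A.3.3 Construct a Block with Three Values

The values are $0$ and $1$, of type $1$, and $\bot$, of type $0$. The value $\bot$ is an inconclusive result and is distinct from a missing entry.

Fix vectors $g_1,\dots,g_b\in\mathbb F_2^k$. Independently of $\xi$, draw $z\in\mathbb F_2^k$ uniformly subject to $z_1=y$. Set $x_j=\langle g_j,z\rangle$ if $\xi_j=1$, and $x_j=\bot$ otherwise. Property (P2) holds by construction. Let
$$
\mathcal A=\big\{\xi:\ \mathbf e_1\in\operatorname{span}\{g_j:\xi_j=1\}\big\}.
$$
If $\xi\in\mathcal A$, a sum of the conclusive values equals $y$. Otherwise, some $z'$ with $z_1'=1$ is orthogonal to every $g_j$ with $\xi_j=1$. The map $z\mapsto z+z'$ then flips $y$ and preserves the values. This proves (P1).

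It remains to choose $k$ and the vectors. Write $|\xi|$ for the number of ones in $\xi$. We have
$$
\frac{\nu_+(\xi)}{\nu_-(\xi)}=L(|\xi|),\qquad L(m)=q^{\,b-2m}.\tag{17}
$$
By the assumption on $p$, the ratio $L(m+1)/L(m)=q^{-2}$ lies in $(1,2]$. Let $k$ be the smallest integer with $L(k)\ge B/\gamma$. Since $B/\gamma>1$, we have $k\ge1$.

Choose $g_1,\dots,g_b$ independently and uniformly. Union bounds over the nonempty subset sums and over the vectors $z'$ give, respectively,
$$
\Pr_g(\xi\in\mathcal A)\le\min\{1,2^{|\xi|-k}\}\le\frac{L(|\xi|)}{L(k)},\qquad\Pr_g(\xi\notin\mathcal A)\le2^{k-1-|\xi|}.
$$

The first bound and (17) give $\mathbb E_g\,\nu_-(\mathcal A)\le1/L(k)\le\gamma/B$.

To use the second bound, suppose that $L(|\xi|)>B/\gamma^2$. Then $|\xi|\ge k$, and
$$
2^{|\xi|-k+1}\ge\frac{L(|\xi|)}{L(k-1)}>\frac1\gamma .
$$
Such a $\xi$ lies in $\mathcal A$ with probability at least $1-\gamma$. These vectors have $\nu_+$-mass at least $H_b(B/\gamma^2)$, so $\mathbb E_g\,\nu_+(\mathcal A)\ge H_b(B/\gamma^2)-\gamma$.

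Some choice of the vectors therefore has $\nu_+(\mathcal A)-B\nu_-(\mathcal A)\ge H_b(B/\gamma^2)-2\gamma$. The bound (16) proves (b). ∎

### A.4 Proof of Theorem 4

**Binary features.** Theorem 1, applied with accuracy and failure probability both equal to $\varepsilon/2$, gives $B_2^*\le b$. If $y$ is the parity of $b$ uniform bits, every policy of smaller budget has regret $1/2$. This proves part 1.

**Normal approximation.** Let $L=L(|\xi|)$ be the ratio in (17), with $\xi\sim\nu_+$. Then $H_b(t)=\mathbb E(1-t/L)_+$, so
$$
\Pr(L>t\sqrt b)-b^{-1/2}\le H_b(t)\le\Pr(L>t).\tag{18}
$$
The variable $\log L$ is a sum of $b$ independent terms $\pm\log(1/q)$, each positive with probability $1-\alpha$. Each term has mean $\kappa$ and standard deviation $\omega$. By the Berry–Esseen theorem, uniformly in $t$,
$$
\Pr(L>t)=1-\Phi\Big(\frac{\log t-\kappa b}{\omega\sqrt b}\Big)+O(b^{-1/2}).
$$
Put $m=\kappa b+\omega\Phi^{-1}(1-2\varepsilon)\sqrt b$. The normal density is positive at $\Phi^{-1}(1-2\varepsilon)$. Hence there is a constant $C=C(p,\varepsilon)$ such that, for all large $b$,
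$$
\Pr(L>e^{m+C})\le2\varepsilon-6b^{-1/2},\qquad\Pr(L>e^{m-C})\ge2\varepsilon+6b^{-1/2}.\tag{19}
$$

**Upper bound.** Apply Theorem 2 with $M=2$, $\bar R=1/2$, $t=e^{m+C}$, $T=\lceil2tb\rceil$ and $\delta=b^{-1/2}$. By (18) and (19), the expected regret is at most
$$
\tfrac12H_b(t)+b^{-1/2}+\delta\le\varepsilon.
$$
Thus $\log B_K^*\le\log(Tb)=m+O(\log b)$ for every $K$.

**Lower bound.** Let $1\le B\le e^{m-C}b^{-3/2}$ and $\gamma=b^{-1/2}$. By (18) and (19),
$$
H_b(B)\ge H_b(B/\gamma^2)\ge2\varepsilon+5b^{-1/2}.
$$
For large $N$, both bounds of Theorem 3 then exceed $\varepsilon$. This gives $\log B_K^*\ge m-O(\log b)$ and proves part 3.

Finally, the set of models grows with $p$. For $K=3$ and $p>1-1/\sqrt2$, the lower bound at $p=1-1/\sqrt2$ therefore still applies. Together with the upper bound, this proves part 2. ∎

### A.5 Proof of Proposition 2

Let $y$ be a uniform bit, and let the features be independent given $y$. In model $i$, feature $i$ equals $y$ with probability $1-\alpha$. It is available with probability $q$ when it equals $y$, and always otherwise. Every other feature is a uniform bit independent of $y$, available with probability $2\alpha\in[q,1]$.

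Given $y$, every feature is recorded as $0$ and as $1$ with probability $\alpha$ each. All $d$ models therefore have the same training law. Each has $\mathcal L_1^*\le\alpha$.

Consider a policy of budget $B$ in model $i$. On the event that it does not acquire feature $i$, its observations are independent of $y$. This event has the same probability as in the model where all features are noise. Averaged over $i$, that probability is at least $1-B/d$. The average regret is thus at least
$$
\frac12\Big(1-\frac Bd\Big)-\alpha=\frac p{2(2-p)}-\frac B{2d}.\qquad∎
$$
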